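# Median-of-Means with Soft Votes for High-Dimensional Time Series: The Exact Constant and the Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study max-norm estimation of the mean of a $d$-dimensional stationary time series with only two finite moments. Xu, Luo, Guerrier, Li and Ke showed that median-of-means attains the sub-Gaussian rate under geometric functional dependence, with an unspecified constant that depends on the decay rate. We replace the block votes underlying the median by soft, scale-invariant votes. The resulting estimator has error $(1+\varepsilon)\sigma\sqrt{2\log(d/\tau)/n}$ with probability $1-\tau$, where $\sigma^2$ is the largest long-run variance. The constant is minimax optimal, and neither the variances nor the decay rate need be known. The analysis covers every summable functional dependence measure. Upper and lower bounds show that the admissible dimension is governed by the dependence remaining at lag $n/2$. For decay $\exp(-u^\alpha)$ with $0<\alpha<1$, the transition is all-or-nothing: the Gaussian constant is attained below $\log(d/\tau)=2(n/2)^\alpha$, and the minimax error diverges above it. We also obtain a long-run-variance bound for autocovariance matrices at growing lags.

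**Keywords:** Functional dependence, Heavy tails, Long-run variance, Minimax constant, Phase transition

**Mathematics Subject Classification (2020):** 62M10, 62G35

## 1 Introduction

Large panels of time series often combine heavy tails with serial dependence, and the sample mean is then unreliable in the max-norm. For independent observations, the best possible accuracy is known down to the constant. Catoni (2012) attained the Gaussian error $(1+o(1))\sigma\sqrt{2\log(1/\tau)/n}$ when the variance $\sigma^2$ is known, and Lee and Valiant (2020) did so when it is unknown. The median-of-means (MoM) estimator of Nemirovsky and Yudin (1983) has the same rate with a larger constant. Minsker (2023) recovered the optimal constant for a modified MoM estimator under slightly more than two moments. Optimal constants over other moment classes are studied by van Parys and Zwart (2026).

For time series, the literature has concentrated on rates. MoM estimators were analyzed under $\beta$- and $\phi$-mixing by Lerasle and Oliveira (2011), and under $\alpha$-mixing by Lovas and Tukora (2026). Under geometric decay of the functional dependence measure of Wu (2005), Zhang (2021) and Xu, Guerrier, Li and Ke (2026) studied Huber-type and truncated estimators. Their bounds for nonlinear processes lose logarithmic factors.

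The closest work is that of Xu, Luo, Guerrier, Li and Ke, cited below as [XLGLK]. Their Theorem 3.2 bounds the MoM error by $C_\rho\Theta\sqrt{\log(n\vee d)/n}$ when the cumulative dependence at lag $u$ is at most $\Theta\rho^u$. Their Theorem 3.1 gives the rate $\sqrt{(\log n)^3/n}$ for $d=o(n)$ under polynomial decay of order $\nu>1$. They note in Remark 4.1 that their estimator does not have the optimal constant.

This paper determines the optimal constant and the range of dimensions in which it can be attained.

- Theorem 3.1 gives an estimator with error $(1+\varepsilon)\sigma_j\sqrt{2\log(d/\tau)/n}$ in coordinate $j$, unless one of two explicit dependence terms is larger. Here $\sigma_j^2$ is the long-run variance. The estimator uses only the data, $\tau$ and $\varepsilon$, and any summable dependence measure is allowed.
- Theorem 3.2 shows that neither the constant nor the lag $n/2$ appearing in the main dependence term can be improved. Corollary 3.3 deduces the exact asymptotic minimax error and the dimension thresholds.
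- Theorem 3.4 treats autocovariances and removes the factor $\rho^{-l}$ from the lag-$l$ bound of [XLGLK, Theorem 3.3].

To our knowledge, the exact constant under functional dependence and the all-or-nothing transition are new.

Section 2 describes the model, Section 3 presents the estimator and the results, and Section 4 concludes. All proofs are in the supplementary material that follows the references.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $a_+=a\vee0$ and $\operatorname{clip}(a)=a_+\wedge1$. The $l_q$-norm of a vector is $|\cdot|_q$, and the $L_q$-norm of a random variable is $\|\cdot\|_q$. The vector of ones is $\mathbf 1$. Constants denoted by $C$ may change between occurrences.

## 2 Preliminaries

### 2.1 High-Dimensional Stationary Time Series

We observe $\mathbf X_1,\dots,\mathbf X_n$ from the process
$$\mathbf X_i=(X_{i,1},\dots,X_{i,d})^\intercal=G(\dots,\xi_{i-1},\xi_i),\tag{2.1}$$
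where the $\xi_i$ are i.i.d. random elements and $G$ is measurable. The mean is $\boldsymbol\mu=(\mu_1,\dots,\mu_d)^\intercal$. The long-run variance of coordinate $j$ is
$$\sigma_j^2=\sum_{l\in\mathbb Z}\operatorname{cov}(X_{0,j},X_{l,j}).$$

### 2.2 Functional Dependence Measure

Let $\mathbf X_i'$ be obtained from $\mathbf X_i$ by replacing $\xi_0$ with an independent copy. Following Wu (2005), set
$$\delta_{i,q,j}=\|X_{i,j}-X'_{i,j}\|_q,\qquad \Delta_{u,q,j}=\sum_{i\ge u}\delta_{i,q,j}.$$

A *profile* is a nonincreasing, log-convex function $\phi:[0,\infty)\to(0,\infty)$ that tends to zero. We will assume that $\Delta_{u,q,j}\le\phi(u)$. The geometric moment contraction (GMC) condition of [XLGLK] is the case $\phi(u)=\Theta\rho^u$. Their dependence adjusted norm (DAN) condition is the case $\phi(u)=\Theta(1+u)^{-\nu}$.

Every sequence $\Delta_u\downarrow0$ is dominated by a profile. Indeed, if $\Delta_0>0$, choose integers $0=u_0<u_1<\cdots$ with increasing gaps and $\Delta_{u_i}\le\Delta_0e^{-i}$. Put $\phi(u_i)=\Delta_0e^{1-i}$ and interpolate $\log\phi$ linearly.

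We also use the averaged profile
$$\bar\phi(x)=\Big(\frac1x\int_0^x\phi(u)^2\,du\Big)^{1/2}.$$
It is nonincreasing, tends to zero and dominates $\phi$. Moreover, $x\bar\phi(x)^2$ is nondecreasing.

## 3 Median-of-Means Estimation with Soft Votes

### 3.1 Tail-robust Mean Estimation

In the MoM estimator, each block votes on whether the mean exceeds a candidate value, and the estimate is the point where the majority changes. We keep this rule but allow votes in $[0,1]$.

Fix $\varepsilon\in(0,1/4)$. For a positive integer $\beta$, let $g=\beta^2$ and define $h>0$ by
$$(1+h^2)^g=(g+1)^2e^\beta.\tag{3.1}$$
Since $gh^2=\beta+O(\log\beta)$, there is a least integer $\beta$ such that
$$\beta\ge5/\varepsilon,\qquad gh^2\le(1+\varepsilon/2)(\beta-8).\tag{3.2}$$
We use this $\beta$ throughout. For $y\in\mathbb R^g$, define
$$M(y)=\int_0^1\prod_{i=1}^g\big\{1-w+w(1+h^2)(1+y_i)_+^2\big\}\,dw,$$
$$v(y)=\operatorname{clip}\big(\beta^{-1}\log M(y)\big),\qquad V(y)=\inf_{\lambda>0}v(\lambda y).$$

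Given $t>0$ and a scalar series $X_1,\dots,X_n$, the estimator is constructed in three steps.

1. **Blocking.** Put $k=\lceil(2t+3)/(\beta-8)\rceil$ and $m=\lfloor n/(kg)\rfloor$. Split the first $kgm$ observations into $k$ consecutive blocks, each consisting of $g$ consecutive sub-blocks of length $m$.
2. **Sub-block means.** Let $\mathbf Y_s\in\mathbb R^g$ be the vector of sub-block means in block $s$.
3. **Soft majority.** Return
$$T=\inf\Big\{x\in\mathbb R:\ \sum_{s=1}^kV(\mathbf Y_s-x\mathbf 1)<k/2\Big\}.\tag{3.3}$$

Let $\hat\mu_j$ be the value of $T$ for coordinate $j$. With one sub-block per block, the same formulas give $V(y)=\mathbb 1\{y\ge0\}$, and $T$ is the ordinary MoM estimator.

The function $V$ is upper semicontinuous and nondecreasing in each argument. It equals $0$ if all arguments are negative, and by Lemma A.1 it equals $1$ if all are positive. Hence $T$ is finite, measurable and nondecreasing in each observation. It is also equivariant under shifts and positive rescaling. It can be computed by bisection, since evaluating $V$ amounts to minimizing a piecewise polynomial in one variable.

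Several ingredients are classical. The squared factor in $M$ comes from the proof of Cantelli's inequality, and the mixture over $w$ is the universal portfolio of Cover (1991). Clipping a log-likelihood ratio goes back to Huber (1965). Sub-blocks are used in a different way by Minsker (2023).

**Assumption 1.** *For some profile $\phi$, we have $\|X_{0,j}\|_2<\infty$ and $\Delta_{u,2,j}\le\phi(u)$ for all $j\in[d]$ and all integers $u\ge0$.*

**Theorem 3.1** (Upper bound). *There is a constant $C$, depending only on $\varepsilon$, with the following property. Under Assumption 1, if $C\le t\le n/C$, then for each $j$, with probability at least $1-e^{-t}$,*
$$|\hat\mu_j-\mu_j|\le\max\Big\{(1+\varepsilon)\sigma_j,\ \ C\bar\phi(n/t),\ \ C\phi\big((\tfrac12-\varepsilon)n\big)\sqrt{e^t/t}\Big\}\sqrt{\frac{2t}n}.\tag{3.4}$$
*For $t=\log(d/\tau)$, the bound therefore holds for all $j\in[d]$ with probability at least $1-\tau$. The ordinary MoM estimator with $k$ blocks satisfies the same statement with $1+\varepsilon$ replaced by $C$.*

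**Remark 3.1.** Under GMC, when $t/n$ is below a constant depending on $\varepsilon$ and $\rho$, (3.4) gives
$$|\hat\mu_j-\mu_j|\le\max\big\{(1+\varepsilon)\sigma_j\sqrt{2t/n},\ C_{\varepsilon,\rho}\,\Theta\,t/n\big\}.$$
Taking $\tau=(n\vee d)^{-3}$ sharpens [XLGLK, Theorem 3.2]. The parameters $\Theta$ and $\rho$ now enter only the second-order term, and the number of blocks does not depend on $\rho$. We always have $\sigma_j\le\Theta/\sqrt2$ (Lemma A.2), and $\sigma_j$ can be much smaller. For an AR(1) process with coefficient $-\rho$ and unit innovation variance, $\sigma_j=1/(1+\rho)$ while $\Theta=\sqrt2/(1-\rho)$.

Under DAN, take $\tau=d/n$. For every $\nu\ge1/2$, the bound is $\{(1+\varepsilon)\sigma_j+o(1)\}\sqrt{2\log n/n}$. This improves both the rate and the range of $\nu$ in [XLGLK, Theorem 3.1].

We turn to optimality. For $0<\sigma\le\phi(0)/\sqrt2$, let $\mathcal C_d(\phi,\sigma)$ be the class of processes (2.1) that satisfy Assumption 1 and $\max_j\sigma_j\le\sigma$. The minimax error at level $\tau\in(0,1/2]$ is
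$$R_n=\inf\Big\{x:\ \text{some estimator }\tilde{\boldsymbol\mu}\text{ satisfies}\sup_{\mathcal C_d(\phi,\sigma)}\mathbb P(|\tilde{\boldsymbol\mu}-\boldsymbol\mu|_\infty>x)\le\tau\Big\}.$$
The estimators in this definition may use $\phi$ and $\sigma$.

**Theorem 3.2** (Lower bound). *There is a constant $C$, depending only on $\varepsilon$, such that for $n\ge4$ and $t=\log(d/\tau)\ge C$,*
$$R_n\ge\max\Big\{(1-\varepsilon)\sigma\sqrt{\frac{2t}n},\ \ \frac{\sqrt\varepsilon}8\Big[\sigma\wedge\phi\big((\tfrac12+\varepsilon)n\big)\Big]\sqrt{\frac{e^t}n}\Big\}.$$

**Corollary 3.3** (Exact constant and thresholds). *Fix $\phi$ and $\sigma$. Let $n\to\infty$ with $t=\log(d/\tau)\to\infty$ and $t=o(n)$, and put $G_n=\sigma\sqrt{2t/n}$. If $\phi(cn)^2e^t/t\to0$ for some $c\in(0,1/2)$, then $R_n/G_n\to1$. If $\phi(cn)^2e^t/t\to\infty$ for some $c>1/2$, then $R_n/G_n\to\infty$. In particular:*

*(a) For $\phi(u)=\Theta\rho^u$, we always have $R_n/G_n\to1$.*

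*(b) For $\phi(u)=\Theta(1+u)^{-\nu}$ with $\nu>0$, we have $R_n/G_n\to1$ if $d/\tau=o(n^{2\nu}\log n)$, and $R_n/G_n\to\infty$ if $n^{2\nu}\log n=o(d/\tau)$.*

*(c) For $\phi(u)=\Theta\exp(-u^\alpha)$ with $0<\alpha<1$,*
$$\limsup\frac{\log(d/\tau)}{(n/2)^\alpha}<2\ \Longrightarrow\ \frac{R_n}{G_n}\to1,\qquad\quad\liminf\frac{\log(d/\tau)}{(n/2)^\alpha}>2\ \Longrightarrow\ R_n\to\infty.$$

**Remark 3.2.** Just below the threshold in (c), a single innovation can displace almost half of a coordinate's observations with probability greater than $\tau/d$. An optimal estimator must tolerate such a burst and still be fully efficient on Gaussian data. Soft votes meet both requirements. In the proof, each unit of wrong vote costs a factor of about $e^{-\beta}$ in probability, whether it comes from an ordinary fluctuation or from a burst. A wrong majority then costs about $e^{-\beta k/2}\le e^{-t}$.

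### 3.2 Tail-robust Autocovariance Matrix Estimation

For a lag $l\ge0$, let $\gamma_{l,(jj')}$ and $\sigma^2_{l,(jj')}$ be the mean and the long-run variance of the process $(X_{i-l,j}-\mu_j)(X_{i,j'}-\mu_{j'})$. Put $t=\log\{9d^2/(\varepsilon^2\tau)\}$, and use this $t$ in both of the following steps.

1. Compute $\hat\mu_j$ for every $j\in[d]$.
2. Let $\hat\gamma_{l,(jj')}$ be the value of $T$ for the series $(X_{i-l,j}-\hat\mu_j)(X_{i,j'}-\hat\mu_{j'})$, $l<i\le n$.

**Assumption 2.** *For some profile $\phi$, we have $\|X_{0,j}\|_4<\infty$ and $\Delta_{u,4,j}\le\phi(u)$ for all $j\in[d]$ and all integers $u\ge0$.*

**Theorem 3.4** (Growing lags). *Under Assumption 2, there is a constant $C$, depending only on $\varepsilon$ and $\phi/\phi(0)$, with the following property. If*
$$C\le t\le\frac n{C(l+1)},\qquad C\phi\big((\tfrac12-2\varepsilon)n\big)\sqrt{e^t/t}\le\phi(0),\tag{3.5}$$
*then with probability at least $1-\tau$, for all $j,j'\in[d]$,*
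$$|\hat\gamma_{l,(jj')}-\gamma_{l,(jj')}|\le\big\{\sigma_{l,(jj')}+15\varepsilon\,\phi(0)^2\big\}\sqrt{\frac{2t}n}.$$

Under GMC with $\tau=(n\vee d)^{-3}$, condition (3.5) eventually holds whenever $(l+1)\log(n\vee d)=o(n)$. By comparison, the bound in [XLGLK, Theorem 3.3] diverges once $l$ exceeds a constant multiple of $\log n$.

## 4 Conclusions

With only two moments, and with unknown variance and dependence, the mean of a time series can be estimated as accurately as the mean of i.i.d. Gaussian data with the same long-run variance. This holds up to a dimension determined by the dependence at lag $n/2$.

The results are theoretical. The constant $C$ produced by our proof is exponential in $\beta$, so we make no claim about small samples. We have not identified the minimax constant when the last term of (3.4) is comparable to or larger than the first. We also do not prove a lower bound matching Theorem 3.4.

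## References

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* 48, 1148–1185.

Cover, T. M. (1991). Universal portfolios. *Math. Finance* 1, 1–29.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36, 1753–1758.

Lee, J. C. H. and Valiant, P. (2020). Optimal sub-Gaussian mean estimation in $\mathbb R$. arXiv:2011.08384.

Lerasle, M. and Oliveira, R. I. (2011). Robust empirical mean estimators. arXiv:1112.3914.

Liu, W., Xiao, H. and Wu, W. B. (2013). Probability and moment inequalities under dependence. *Statist. Sinica* 23, 1257–1272.

Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.

Minsker, S. (2023). Efficient median of means estimator. arXiv:2305.18681.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

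van Parys, B. P. G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154.

Wu, W. B. (2007). Strong invariance principles for dependent random variables. *Ann. Probab.* 35, 2294–2320.

Xu, H., Guerrier, S., Li, R. and Ke, Y. (2026). On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418.

[XLGLK] Xu, H., Luo, D., Guerrier, S., Li, R. and Ke, Y. Non-asymptotic analysis of median-of-means estimation for high-dimensional time series. Manuscript.

Zhang, D. (2021). Robust estimation of the mean and covariance matrix for high dimensional time series. *Statist. Sinica* 31, 797–820.

# Supplementary material

For a scalar process satisfying Assumption 1, we abbreviate the notation to $\mu$, $\sigma$, $\delta_i$ and $\Delta_u$.

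## A Technical Lemmas

Call a function $f:\mathbb R^g\to[0,1]$ *admissible* if it satisfies both of the following conditions:

- $|f(z)-f(z')|\le|z-z'|_1$ for all $z,z'$;
- $\mathbb Ee^{\beta f(Z)}\le2$ whenever $Z$ has independent centered coordinates with variances at most one.

As in [XLGLK], the Lipschitz condition transfers dependence bounds from block means to votes.

**Lemma A.1** (Soft votes).

*(a) $V(y)+V(-y)\ge1$ for every $y\in\mathbb R^g$.*

*(b) The function $f(z)=v\big(h(z-h\mathbf 1)/(1+h^2)\big)$ is admissible.*

*Proof.* Put $c=1+h^2$, and let $P_y(w)$ be the integrand defining $M(y)$. It is a nonnegative combination of the functions $w^i(1-w)^{g-i}$, $0\le i\le g$. Each of these is at most $\binom gi^{-1}$ on $[0,1]$ and has integral $\{(g+1)\binom gi\}^{-1}$. Therefore
$$M(y)\ge P_y(w)/(g+1)\qquad\text{for all }w\in[0,1].\tag{A.1}$$

(a) Given $\lambda,\lambda'>0$, choose $w$ with $w\lambda=(1-w)\lambda'$. For a real number $x$, let $A=(1+\lambda x)_+$ and $B=(1-\lambda'x)_+$. Then $wA+(1-w)B\ge1$, so the Cauchy–Schwarz inequality gives
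$$\{1-w+wcA^2\}\{w+(1-w)cB^2\}\ge c\{wA+(1-w)B\}^2\ge c.$$
Multiplying over $x=y_1,\dots,y_g$ yields $P_{\lambda y}(w)P_{-\lambda'y}(1-w)\ge c^g$. By (A.1) and (3.1), $M(\lambda y)M(-\lambda'y)\ge e^\beta$. The function $\operatorname{clip}$ is nondecreasing and satisfies $\operatorname{clip}(a)+\operatorname{clip}(1-a)=1$. Hence $v(\lambda y)+v(-\lambda'y)\ge1$. Now take the infimum over $\lambda$ and $\lambda'$.

(b) As a function of one coordinate, $M(y)=A_0+A_1c(1+y_i)_+^2$. Here $A_0>0$ and $A_1>0$ are the integrals of the other $g-1$ factors against $1-w$ and $w$, respectively. For $0\le a\le g-1$,
$$\frac{\int_0^1w^{a+1}(1-w)^{g-1-a}\,dw}{\int_0^1w^a(1-w)^{g-a}\,dw}=\frac{a+1}{g-a}\le g,$$
so $A_1\le gA_0$. Thus
$$0\le\frac{\partial\log M}{\partial y_i}=\frac{2A_1c(1+y_i)_+}{A_0+A_1c(1+y_i)_+^2}\le\sqrt{cA_1/A_0}\le\beta\sqrt c.$$
The Lipschitz constant of $f$ in each coordinate is therefore at most $h/\sqrt c\le1$.

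For $y=h(Z-h\mathbf 1)/c$, we have $c(1+y_i)_+^2=(1+hZ_i)_+^2/c$, which has mean at most one. Independence gives $\mathbb EM(y)\le1$. Since $e^{\beta v(y)}\le1+M(y)$, the second condition follows. $\square$

**Lemma A.2** (Sub-block sums). *Let $\mathcal F_u=\sigma(\xi_i:i\le u)$ and $\mathcal P_u=\mathbb E(\cdot\mid\mathcal F_u)-\mathbb E(\cdot\mid\mathcal F_{u-1})$. Let $S=\sum_{i=1}^m(X_i-\mu)$ and $\tilde S=\mathbb E(S\mid\xi_1,\dots,\xi_m)$.*

*(a) $\sigma=\|\sum_{i\ge0}\mathcal P_0X_i\|_2\le\Delta_0/\sqrt2$.*

*(b) $\|S-\tilde S\|_2\le\sqrt m\,\bar\phi(m)$ and $\|\tilde S\|_2\le\sqrt m\,\{\sigma+\bar\phi(m)\}$.*

*(c) Let $S^A$ be obtained from $S$ by resampling the innovations indexed by $A\subset\{u:u\le0\}$. With $J=\{i-u:i\in[m],\,u\in A\}$,*
$$\|S-S^A\|_2\le\sqrt m\,\min\Big\{2\bar\phi(m),\ \sum_{i\in J}\delta_i\Big\}.$$

*Proof.* For a square-integrable function $Z$ of the innovations, the Efron–Stein inequality, applied conditionally on $(\xi_u)_{u\notin A}$, gives
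$$\|Z-Z^A\|_2^2=2\|Z-\mathbb E(Z\mid\xi_u,\,u\notin A)\|_2^2\le\sum_{u\in A}\|Z-Z^{\{u\}}\|_2^2.\tag{A.2}$$
It extends to infinite $A$ by martingale convergence.

(a) The variable $\mathcal P_0X_i$ is the conditional expectation of $X_i-\mathbb E(X_i\mid\xi_u,\,u\ne0)$ given $\mathcal F_0$. Hence $\|\mathcal P_0X_i\|_2\le\delta_i/\sqrt2$. The orthogonal expansion $X_i-\mu=\sum_{u\le i}\mathcal P_uX_i$ and stationarity give
$$\operatorname{cov}(X_0,X_l)=\sum_i\mathbb E(\mathcal P_0X_i\,\mathcal P_0X_{i+l}).$$
Summing over $l$ proves (a); the double series converges absolutely.

(b) By (A.2) with $A=\{u:u\le0\}$,
$$2\|S-\tilde S\|_2^2\le\sum_{u\ge0}\Big(\sum_{i=1}^m\delta_{i+u}\Big)^2\le\sum_{u=1}^m\Delta_u^2+m\Delta_m^2\le2m\bar\phi(m)^2.$$
In the middle step, the inner sums with $u\ge m$ are each at most $\Delta_m$ and add up to at most $m\Delta_m$.

For the second bound we use the martingale approximation of Wu (2007). For $u\in[m]$, part (a) gives $\|\mathcal P_uS\|_2\le\sigma+\Delta_{m-u+1}$. Also, $\tilde S$ is the conditional expectation of $\sum_{u=1}^m\mathcal P_uS$ given $\xi_1,\dots,\xi_m$. By orthogonality and Minkowski's inequality,
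$$\|\tilde S\|_2\le\sqrt m\,\sigma+\Big(\sum_{u=1}^m\Delta_u^2\Big)^{1/2}\le\sqrt m\,\{\sigma+\bar\phi(m)\}.$$

(c) The variables $S^A-\tilde S$ and $S-\tilde S$ have the same law, which gives the first bound. The numbers $\sum_{i=1}^m\delta_{i-u}$, $u\in A$, are each at most $\sum_{i\in J}\delta_i$ and add up to at most $m\sum_{i\in J}\delta_i$. The second bound now follows from (A.2). $\square$

The next lemma starts from the telescoping approximation of Liu, Xiao and Wu (2013). We then use a recursion that charges each burst for its length. This avoids dividing the deviation among scales, which would lose the constant.

**Lemma A.3** (Dependent majorities). *Let $W_s=F(\dots,\mathcal E_{s-1},\mathcal E_s)\in[0,1]$, where the $\mathcal E_s$ are i.i.d. Let $\theta_\ell$ be its functional dependence measure of order two. Suppose that, for an integer $r\ge1$,*
$$\mathbb Ee^{\beta W_1}\le3,\qquad\beta^2\sum_{\ell=1}^r\ell^2(\ell+1)^2e^{\beta(\ell+1)}\theta_\ell^2\le1.\tag{A.3}$$
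*Then*
$$\mathbb P\Big(\sum_{s=1}^kW_s\ge k/2\Big)\le e^{-k(\beta-8)/2}+\frac{\beta^2}k\Big(\sum_{\ell>r}\theta_\ell\Big)^2.$$

*Proof.* Put $W_{s,\ell}=\mathbb E(W_s\mid\mathcal E_{s-\ell},\dots,\mathcal E_s)$ and, for $\ell\ge1$, $D_{s,\ell}=W_{s,\ell}-W_{s,\ell-1}$. Jensen's inequality gives $\|D_{s,\ell}\|_2\le\theta_\ell$.

For fixed $\ell$, the variables $D_{s,\ell}$ are orthogonal. Indeed, $D_{s,\ell}$ has conditional mean zero given $(\mathcal E_u)_{u>s-\ell}$, and these innovations determine $D_{s',\ell}$ for every $s'>s$. Therefore $\|\sum_{s=1}^k(W_s-W_{s,r})\|_2\le\sqrt k\sum_{\ell>r}\theta_\ell$, and
$$\mathbb P\Big(\sum_{s=1}^k(W_s-W_{s,r})\ge k/\beta\Big)\le\frac{\beta^2}k\Big(\sum_{\ell>r}\theta_\ell\Big)^2.\tag{A.4}$$

Let $A_{s,\ell}=\{D_{s,\ell}>1/(\beta\ell(\ell+1))\}$, so that $\mathbb P(A_{s,\ell})\le\beta^2\ell^2(\ell+1)^2\theta_\ell^2$. Let $Q_s=\exp(\beta\sum_{u=1}^sW_{u,r})$, with $Q_s=1$ for $s\le0$.

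If none of $A_{s,1},\dots,A_{s,r}$ occurs, then $W_{s,r}\le W_{s,0}+1/\beta$. In all cases, $Q_s\le e^{\beta(\ell+1)}Q_{s-\ell-1}$. Hence, for $s\ge1$,
$$Q_s\le e^{1+\beta W_{s,0}}Q_{s-1}+\sum_{\ell=1}^r\mathbb 1_{A_{s,\ell}}\,e^{\beta(\ell+1)}Q_{s-\ell-1}.$$
The variable $W_{s,0}$ is independent of $Q_{s-1}$. The event $A_{s,\ell}$ depends only on $\mathcal E_{s-\ell},\dots,\mathcal E_s$, so it is independent of $Q_{s-\ell-1}$. Since $Q_s$ is nondecreasing in $s$, Jensen's inequality and (A.3) give
$$\mathbb EQ_s\le(3e+1)\,\mathbb EQ_{s-1}\le e^3\,\mathbb EQ_{s-1}.$$
By Markov's inequality,
$$\mathbb P\Big(\sum_{s=1}^kW_{s,r}\ge k/2-k/\beta\Big)\le e^{3k-\beta k/2+k}.$$
Combining this with (A.4) proves the lemma. $\square$

**Lemma A.4** (Admissible votes). *Block the data as in Section 3.1, but allow any number $g\le\beta^2$ of sub-blocks per block. Put $K=e^{3\beta}$, $L=(\frac12-\varepsilon)n$ and*
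$$\kappa=\max\big\{\sigma+\bar\phi(m),\ K\bar\phi(m),\ K\phi(L)\sqrt{e^t/t}\big\}.$$
*If $t$ and $n/t$ exceed a constant depending only on $\varepsilon$, then every admissible $f:\mathbb R^g\to[0,1]$ satisfies*
$$\mathbb P\Big(\sum_{s=1}^kf\big(\sqrt m\,(\mathbf Y_s-\mu\mathbf 1)/\kappa\big)\ge k/2\Big)\le e^{-t}/2.$$

*Proof.* Let $b=gm$ be the block length, so that $n-kg<kb\le n$. As $t$ and $n/t$ tend to infinity,
$$tb/n\to(\beta-8)/2.\tag{A.5}$$
Thus $(t-\log t)b/L\to(\beta-8)/(1-2\varepsilon)$. This limit exceeds $\beta+1$ because $\beta\ge5/\varepsilon$. We may therefore assume that
$$(t-\log t)\,b/L\ge\beta+1.\tag{A.6}$$
We apply Lemma A.3 with
$$\mathcal E_s=(\xi_{(s-1)b+1},\dots,\xi_{sb}),\quad\mathbf Z_s=\sqrt m\,(\mathbf Y_s-\mu\mathbf 1)/\kappa,\quad W_s=f(\mathbf Z_s),\quad r=\lceil L/b\rceil.$$
The numerical inequalities below use $\beta>20$.

**A single vote.** Form $\tilde{\mathbf Z}$ by conditioning each coordinate of $\mathbf Z_1$ on the innovations of its own sub-block. The coordinates of $\tilde{\mathbf Z}$ are independent and centered. By Lemma A.2(b), their variances are at most one and $\mathbb E|\mathbf Z_1-\tilde{\mathbf Z}|_1\le g/K$. Admissibility gives
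$$\mathbb Ee^{\beta W_1}\le2+\beta e^\beta g/K\le3.$$

**Dependence between votes.** Apply Lemma A.2(c) to each sub-block of block $\ell\ge1$, resampling $\mathcal E_0$. This gives
$$\theta_1\le\frac{2g}K,\qquad\theta_\ell\le\frac g\kappa\sum_{(\ell-1)b<i<(\ell+1)b}\delta_i\le\frac g\kappa\,\phi((\ell-1)b).\tag{A.7}$$

For $2\le\ell\le r$, we have $b\le(\ell-1)b<L$. Write $(\ell-1)b=(1-u)b+uL$, where $u=(\ell-2)b/(L-b)\in[0,1]$. The definition of $\kappa$ gives $\phi(b)\le\kappa/K$ and $\phi(L)^2\le(\kappa/K)^2e^{-(t-\log t)}$. By log-convexity and (A.6),
$$\phi((\ell-1)b)^2\le(\kappa/K)^2e^{-u(t-\log t)}\le(\kappa/K)^2e^{-(\beta+1)(\ell-2)}.$$
Hence $\theta_\ell^2\le(g/K)^2e^{-(\beta+1)(\ell-2)}$ for $2\le\ell\le r$. By (A.7), the same bound holds for $\ell=1$. The left side of the second condition in (A.3) is therefore at most
$$\beta^6e^{2-3\beta}\sum_{\ell\ge1}\ell^2(\ell+1)^2e^{-\ell}\le40\,\beta^6e^{2-3\beta}\le1.$$

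**Distant lags.** Each $\delta_i$ occurs in at most two of the sums in (A.7), and $rb\ge L$. Thus
$$\sum_{\ell>r}\theta_\ell\le2g\phi(L)/\kappa\le2gK^{-1}\sqrt{te^{-t}}.$$
Since $k(\beta-8)/2\ge t+3/2$ and $k\ge2t/\beta$, Lemma A.3 bounds the probability by
$$e^{-t-3/2}+2\beta^7e^{-6\beta}e^{-t}\le e^{-t}/2.\qquad\square$$

**Lemma A.5** (Two-point reduction). *Suppose two processes in $\mathcal C_1(\phi,\sigma)$ have means $0$ and $a>0$. Let $q_0$ and $q_1$ be the densities of their first $n$ observations with respect to a common measure. If $\int q_0\wedge q_1\ge4\tau/d$, then $R_n\ge a/2$.*

*Proof.* Draw $d$ independent uniform binary labels. Given the labels, generate the coordinates independently from the corresponding processes. For every choice of labels, the resulting process belongs to $\mathcal C_d(\phi,\sigma)$. An estimate with max-norm error below $a/2$ determines all the labels. However, no rule recovers all the labels with probability greater than
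$$\Big(\frac12\int q_0\vee q_1\Big)^d=\Big(1-\frac12\int q_0\wedge q_1\Big)^d\le e^{-2\tau}<1-\tau.\qquad\square$$

## B Proofs of Theorems

*Proof of Theorem 3.1.* Fix a coordinate. Take $\kappa$ and $\mathbf Z_s$ from Lemma A.4 and its proof, and take $f$ from Lemma A.1(b).

**The two tails.** Put $x=h\kappa/\sqrt m$ and $\lambda=h\sqrt m/\{\kappa(1+h^2)\}$. Then
$$V\big(\mathbf Y_s-(\mu+x)\mathbf 1\big)\le v\big(\lambda\{\mathbf Y_s-(\mu+x)\mathbf 1\}\big)=f(\mathbf Z_s).\tag{B.1}$$
If $T>\mu+x$, the left sides sum to at least $k/2$. By Lemma A.4, this has probability at most $e^{-t}/2$.

If $T<\mu-x$, monotonicity gives $\sum_sV(\mathbf Y_s-(\mu-x)\mathbf 1)<k/2$. Lemma A.1(a) then gives
$$\sum_{s=1}^kV\big(-\mathbf Y_s-(-\mu+x)\mathbf 1\big)>k/2.$$
Applying (B.1) and Lemma A.4 to the process $-X_i$ bounds the probability of this event by $e^{-t}/2$. Thus $|T-\mu|\le h\kappa/\sqrt m$ with probability at least $1-e^{-t}$.

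**The constant.** By (A.5) and (3.2),
$$\frac{h^2/m}{2t/n}=\frac{gh^2}{2tb/n}\to\frac{gh^2}{\beta-8}\le1+\varepsilon/2.$$
Hence $h/\sqrt m\le\sqrt{1+\varepsilon}\sqrt{2t/n}$ once $t$ and $n/t$ are large enough. Also $m\ge n/(Ct)$, so $\bar\phi(m)\le\sqrt C\,\bar\phi(n/t)$. Finally,
$$\sigma+\bar\phi(m)\le\max\{\sqrt{1+\varepsilon}\,\sigma,\ C\bar\phi(m)\}.$$
These three bounds give (3.4). The simultaneous statement follows by a union bound.

**Ordinary MoM.** Use Lemma A.4 with $g=1$ and $f(z)=\operatorname{clip}(z-e^{\beta/2})$. This function is admissible, because Chebyshev's inequality gives
$$\mathbb Ee^{\beta f(Z)}\le1+e^\beta\,\mathbb P(Z>e^{\beta/2})\le2.$$
If a median of the block means exceeds $\mu+(1+e^{\beta/2})\kappa/\sqrt m$, then $f(\mathbf Z_s)=1$ for at least $k/2$ blocks. The lower tail is symmetric, and $m\ge n/(Ct)$ gives the stated bound. $\square$

*Proof of Theorem 3.2.* We apply Lemma A.5 twice, noting that $\tau/d=e^{-t}$.

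**The Gaussian term.** Take i.i.d. $N(0,\sigma^2)$ and i.i.d. $N(a,\sigma^2)$ sequences, with $a=2(1-\varepsilon)\sigma\sqrt{2t/n}$. Both belong to the class, since $\Delta_0=\sqrt2\sigma\le\phi(0)$ and $\Delta_u=0$ for $u\ge1$. For large $t$, with $\Phi$ the standard normal distribution function,
$$\int q_0\wedge q_1=2\Phi\big(-(1-\varepsilon)\sqrt{2t}\big)\ge4e^{-t}.$$
This proves the first bound.

**The dependence term.** Set
$$N=\lceil(\tfrac12+\varepsilon)n\rceil,\qquad p=\frac{8e^{-t}}{\varepsilon n},\qquad\zeta=\sigma\wedge\phi\big((\tfrac12+\varepsilon)n\big),\qquad a=\frac\zeta{N\sqrt{2p}}.$$
Then $N\le n-1$, and $2np\le1/2$ for large $t$. Let $\xi_i$ equal $1$ or $-1$ with probability $p/2$ each, and $0$ otherwise. Consider
$$X_i=\mu+a\sum_{u=0}^{N-1}\xi_{i-u},\qquad\mu\in\{0,a\}.$$
Here $\Delta_u=(N-u)_+\,a\sqrt{2p}$. This vanishes for $u\ge N$, and it is at most $\zeta\le\phi(u)$ for $u\le N-1$. The long-run standard deviation is $Na\sqrt p\le\sigma$. So both processes belong to $\mathcal C_1(\phi,\sigma)$.

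The sample depends on the innovations $\xi_{2-N},\dots,\xi_n$, of which there are fewer than $2n$. For $n-N\le u\le N$, consider the path consisting of $u$ zeros followed by $n-u$ copies of $a$.

- When $\mu=0$, this path occurs if $\xi_{u+1}=1$ and all the other relevant innovations vanish.
- When $\mu=a$, it occurs if $\xi_{u-N+1}=-1$ and all the other relevant innovations vanish.

Under both laws, the path has probability at least $(p/2)(1-p)^{2n}\ge p/4$. There are $2N-n+1\ge2\varepsilon n$ such paths, so $\int q_0\wedge q_1\ge\varepsilon np/2=4e^{-t}$. Therefore
$$R_n\ge\frac a2\ge\frac\zeta8\sqrt{\frac{\varepsilon e^t}n}.\qquad\square$$

*Proof of Corollary 3.3.* Under the first condition, take any $\varepsilon<\min\{1/4,\,1/2-c\}$. The last two entries of the maximum in (3.4) tend to zero. Theorems 3.1 and 3.2 then give $1-\varepsilon\le R_n/G_n\le1+\varepsilon$ for large $n$, and $\varepsilon$ is arbitrarily small. Under the second condition, apply Theorem 3.2 with $\varepsilon<\min\{1/4,\,c-1/2\}$, noting that $\phi((\frac12+\varepsilon)n)\le\sigma$ eventually.

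For (a), we have $\rho^{2cn}e^t\to0$ because $t=o(n)$.

For (b), put $x=d/\tau$. Then $\phi(cn)^2e^t/t$ has order $n^{-2\nu}x/\log x$. This expression increases in $x\ge e$. For each fixed $A>0$, its value at $x=An^{2\nu}\log n$ tends to $A/(2\nu)$. Both claims follow.

For (c), we have $\log\{\phi(cn)^2e^t\}=t-2(cn)^\alpha+O(1)$. In the first case, this is eventually below a negative multiple of $n^\alpha$ for some $c<1/2$. In the second case, it eventually exceeds a positive multiple of $n^\alpha$ for some $c>1/2$, and Theorem 3.2 gives $R_n\to\infty$. $\square$

*Proof of Theorem 3.4.* By rescaling, assume $\phi(0)=1$. Put $\eta=\sqrt{2t/n}$ and $n'=n-l$. Taking $C$ large in (3.5) ensures that
$$\eta\le\varepsilon,\qquad\sqrt{n/n'}\le1+\varepsilon,\qquad(1-\varepsilon)(\tfrac12-\varepsilon)n'\ge(\tfrac12-2\varepsilon)n.$$
Assumption 2 implies Assumption 1, and $\sigma_j\le1/\sqrt2$. For large $C$, the maximum in (3.4) is therefore at most one. Hence $|\hat{\boldsymbol\mu}-\boldsymbol\mu|_\infty\le\eta$ outside an event of probability at most $de^{-t}$.

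**Removing the estimated centers.** Fix $j,j'$. Write $U_i=X_{i-l,j}-\mu_j$, $U_i^*=X_{i,j'}-\mu_{j'}$ and $H_i=U_iU_i^*$. Choose a set $\mathcal G\subset[-\eta,\eta]$ of at most $2/\varepsilon$ points such that every point of the interval is within $\varepsilon\eta$ of $\mathcal G$. For $a,a^*\in\mathcal G$, define the stationary processes
$$H_i^\pm=(U_i-a)(U_i^*-a^*)\pm\varepsilon\eta\,(|U_i|+|U_i^*|+2\eta).$$

Suppose that $|\hat{\boldsymbol\mu}-\boldsymbol\mu|_\infty\le\eta$. Choose $a$ and $a^*$ within $\varepsilon\eta$ of $\hat\mu_j-\mu_j$ and $\hat\mu_{j'}-\mu_{j'}$, respectively. Then each product used to compute $\hat\gamma_{l,(jj')}$ lies between $H_i^-$ and $H_i^+$. Since $T$ is monotone,
$$T(H^-)\le\hat\gamma_{l,(jj')}\le T(H^+).\tag{B.2}$$
It remains to control $T(H^\pm)$ for fixed $a,a^*$.

**Means and dependence of $H^\pm$.** The projection expansion and the bound $\|\mathcal P_0X_{i,j}\|_4\le\delta_{i,4,j}$ give $\|U_i\|_4\le1$ and $\|U_i^*\|_4\le1$. Consequently,
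$$|\mathbb EH_i^\pm-\gamma_{l,(jj')}|\le\eta^2+\varepsilon\eta(2+2\eta)\le4\varepsilon\eta.\tag{B.3}$$

Put $\omega_i=\delta_{i-l,4,j}+\delta_{i,4,j'}$, where measures at negative lags are zero. Then $\sum_i\omega_i\le2$. By Hölder's inequality, the order-two dependence measure of $H$ is at most $\omega_i$. That of $H^\pm-H$ is at most $2\eta\omega_i$, because this difference is $2\eta$-Lipschitz in each of $U_i$ and $U_i^*$.

By Lemma A.2(a), the long-run standard deviation is subadditive and $\sigma_{l,(jj')}\le2$. The long-run standard deviation of $H^\pm$ is thus at most $\sigma_{l,(jj')}+4\varepsilon$. Its cumulative dependence at lag $u$ is at most
$$3\phi((u-l)_+)\le\psi(u):=3\max\big\{\phi((1-\varepsilon)u),\ e^{1-\varepsilon u/(l+1)}\big\}.$$
To see this inequality, treat the cases $\varepsilon u\ge l$ and $\varepsilon u<l$ separately. A maximum of log-convex functions is log-convex, so $\psi$ is a profile. It satisfies
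$$\bar\psi(n'/t)^2\le9\bar\phi\big((1-\varepsilon)n'/t\big)^2+\frac{9e^2(l+1)t}{2\varepsilon n'},$$
$$\psi\big((\tfrac12-\varepsilon)n'\big)\le3\phi\big((\tfrac12-2\varepsilon)n\big)+3e^{1-\varepsilon n/(8(l+1))}.$$

**Conclusion.** Apply Theorem 3.1 to $H^\pm$, with sample size $n'$ and profile $\psi$. By the last two displays and (3.5), both dependence terms in (3.4) are at most $4\varepsilon$ when $C$ is large. Therefore each of these processes satisfies, with probability at least $1-e^{-t}$,
$$|T(H^\pm)-\mathbb EH_i^\pm|\le(1+\varepsilon)^2(\sigma_{l,(jj')}+4\varepsilon)\eta\le(\sigma_{l,(jj')}+11\varepsilon)\eta.$$
Take a union bound over $j,j',a,a^*$ and the two signs. Including the event concerning $\hat{\boldsymbol\mu}$, the total failure probability is at most $(d+8d^2\varepsilon^{-2})e^{-t}\le\tau$. Combining the last display with (B.2) and (B.3) proves the theorem. $\square$
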